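# Undecidability of Incomplete Learning in Bayesian Dynamic Pricing: Myopic Sellers with a Binary Prior and Optimal Sellers with a Finite Prior

Claude

*Autonomous unpublished manuscript*

A seller quotes prices to successive customers, sees whether each one buys, and updates a correctly specified prior over demand curves. We ask whether one can tell from the problem data that she will eventually learn the true curve. First, we construct one pair of demand curves, satisfying all the assumptions of Harrison, Keskin, and Zeevi (2012), for which no algorithm can decide from a rational prior whether the myopic Bayesian policy learns almost surely. Second, for every rational discount factor in $[0,1)$, we construct one finite price menu and one finite family of demand curves for which no algorithm can estimate, from a rational prior, the probability that an optimal seller learns to within any fixed error below $1/2$. Both constructions are nongeneric. In the first, learning fails from only countably many priors. The second uses exact ties between prices, and we show that in finite models without ties the probability of learning is computable.

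*Key words:* revenue management; pricing; Bayesian learning; incomplete learning; undecidability

## 1. Introduction

It has been known since Rothschild (1974) that a Bayesian seller may never discover her demand curve. Later work has given conditions under which she does and conditions under which she does not. This paper shows that no effective test settles every instance.

### 1.1. Overview of the Problem and Approach

Our starting point is the model of Harrison, Keskin, and Zeevi (2012), hereafter HKZ. One of two demand curves governs sales, and the curves cross at an incumbent price. At a certain *confounding belief*, the myopic Bayesian policy (MBP) charges that price and learning stops.

HKZ ask when the MBP learns despite its indifference to information. They prove that it does if the incumbent price is never myopically optimal, and that it can fail if beliefs cannot jump over the confounding belief. We show that the remaining case contains the halting problem. Our approach is to design demand curves under which Bayes' rule executes a given program.

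### 1.2. Focus on Myopic and Optimal Policies

A seller who only wants to identify a demand curve can try informative prices indefinitely. Incomplete learning arises because she wants revenue. We therefore study the myopic seller and the seller who maximizes expected discounted revenue.

The difficulty we find is not one of optimization. The myopic price is easy to calculate, and the optimal discounted value of a finite model can be approximated to any precision. What cannot be calculated is where the resulting beliefs end up.

### 1.3. Related Literature

In economics, Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), and Aghion et al. (1991) study incomplete learning under optimal policies. Kaji et al. (2026) show that it occurs almost surely in regular Gaussian regression models. Smith and Sørensen (2000) give a local stability test for confounding beliefs in social learning.

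For greedy rules, failures of learning are analyzed by Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Slivkins et al. (2025) characterize when a greedy rule with an initial sampling stage fails with positive probability in a finite structured bandit. These results do not determine the probability of learning from an arbitrary given prior.

Undecidability is known for partially observed control with a changing hidden state (Madani et al. 2003) and for the stability of constrained random walks (Gamarnik 2002). For a fixed hidden environment, Chatterjee et al. (2025) decide whether a long-run objective can be met with probability arbitrarily close to one, and they approximate its optimal probability. Our question concerns the long-run behavior of a policy selected by a different objective. We know of no earlier undecidability result for it.

We borrow several ideas:

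- Simulating a counter machine by a one-dimensional map built from powers, roots, and affine pieces is due to Kurganskyy et al. (2008). Proposition 1 is a version of their result.
- Computation by piecewise constant flows goes back to Asarin et al. (1995).
- Making errors summable by letting the scale grow appears in Soloveichik et al. (2008).
- Competition among false models, driven by their Kullback–Leibler divergences, is familiar from misspecified learning (Nyarko 1991, Esponda et al. 2021).

### 1.4. Overview of the Analysis and Main Results

Section 2 gives the model, and §3 describes the two mechanisms we use. Section 4 proves that almost-sure learning by the MBP is undecidable under the assumptions of HKZ (Theorem 1). Section 5 allows finitely many hypotheses and a finite price menu. There even the distinction between learning with probability near one and near zero is undecidable, for myopic and optimal sellers alike (Theorem 2). Proposition 3 shows that this requires ties. Section 6 summarizes, and the appendices contain the proofs.

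## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

Nature draws one of finitely many hypotheses from the seller's prior $w$. In period $t=1,2,\ldots$, the seller chooses a price $p_t$. Under hypothesis $j$, the customer buys with probability $\rho_j(p_t)$ and otherwise rejects the offer. Expected revenue is $r_j(p)=p\rho_j(p)$.

A *regular binary model* has hypotheses $0$ and $1$, a price interval $[l,u]\subset[0,\infty)$, and the following properties, which include all the standing assumptions of HKZ:

1. The curves $\rho_i:[l,u]\to(0,1)$ are continuously differentiable and strictly decreasing.
2. The elasticities $\varepsilon_i(p)=-p\rho_i'(p)/\rho_i(p)$ are strictly increasing.
3. The curves meet at exactly one price $\hat p$, and the maximizers $p_i^*$ of $r_i$ satisfy $l<p_0^*<\hat p<p_1^*<u$.

Here $q$ denotes the probability of hypothesis 1. The model is *finitely described* if it consists of finitely many arcs, on each of which $p,r_0,r_1$ are polynomials in a parameter with coefficients in $\mathbb Q[e]$. The parameter intervals have rational endpoints, and $e$ is Euler's number.

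A *finite model* has finitely many hypotheses and finitely many positive rational prices. Its sale probabilities are real algebraic numbers in $[0,1]$ and are strictly decreasing in price.

### 2.2. Pricing Policies

Fix $\beta\in[0,1)$, and define

$$V(w)=\sup_\pi\sum_j w_j\,(1-\beta)\,\mathbb E_j^\pi\sum_{t\ge1}\beta^{t-1}r_j(p_t),$$

$$Q(w,p)=(1-\beta)\sum_jw_jr_j(p)+\beta\,\mathbb E V(w'),$$

where $w'$ is the posterior after price $p$. A policy is *$\beta$-optimal* if it always chooses a maximizer of $Q$ at the current posterior, with ties broken in any way. The case $\beta=0$ is the MBP.

### 2.3. Performance Metrics

Learning is *complete* if the posterior probability of the true hypothesis tends to one. Let $\Lambda^\pi(w)$ be the probability of this event when the truth is drawn from $w$. The undiscounted loss is

$$\Delta^\pi(T)=\sum_jw_j\,\mathbb E_j^\pi\sum_{t=1}^T\Big[\max_p r_j(p)-r_j(p_t)\Big].$$

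### 2.4. Counter Machines

A counter machine has $k$ nonnegative integer counters and finitely many labeled instructions. An *increment* adds one to a counter and passes to another label. A *test* passes to one label if a counter is zero. Otherwise it subtracts one and passes to a second label. One label halts.

There is a machine for which the set $\mathcal H$ of integers $n\ge0$ such that it halts from counters $(n,0,\ldots,0)$ is undecidable (Minsky 1967). We fix such a machine. We may assume that it empties its counters before halting. By alternating between two copies of its program, we may also assume that no instruction passes to itself.

## 3. Two Motivating Observations

**Rejections can execute a program.** In a binary model, let $p$ be the myopic price at belief $q$. Let $v$ be its expected revenue, and put $s=r_1(p)-r_0(p)$. The beliefs after a sale and after a rejection are

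$$q^+=q+\frac{q(1-q)s}{v},\qquad q^-=q-\frac{q(1-q)s}{p-v}.\tag{1}$$

Once $q^-$ may overshoot the confounding belief, regularity leaves great freedom in the map $q\mapsto q^-$. The obstacle is that sales also occur, and they too could lead into the trap. We exclude this by an arithmetic invariant: a sale introduces a denominator that no later update can cancel.

**Discredited hypotheses can set the price.** Suppose that two dominant hypotheses agree at several prices and leave the seller indifferent among them. Her choice then depends on the other hypotheses, however unlikely these have become. Their total weight vanishes, but their relative weights keep changing. They can therefore carry out an unending computation while the posterior converges.

## 4. The Myopic Policy Under a Binary Prior

Call a continuous function $F:[0,L]\to\mathbb R$, with $L\ge1$, a *template* if the following hold:

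- $F(\xi)=\xi$ on $[0,1]$.
- Its graph consists of finitely many consecutive arcs $(\xi(\sigma),f(\sigma))$, $0\le\sigma\le1$, where $\xi$ and $f$ are nonconstant polynomials with rational coefficients.
- For some integer $K\ge1$, we have $\xi'\ge0$ and $K\xi'+f'>0$ throughout every arc.

**Proposition 1 (A Universal Template).** *There are a template $F$ and a computable sequence of rationals $\xi_n\in(0,L]$ such that the $F$-orbit of $\xi_n$ stays in $[0,L]$, and contains $0$ if and only if $n\in\mathcal H$.*

The main step is that every template occurs in the belief dynamics of the HKZ model.

**Proposition 2 (Realization by Demand Curves).** *For every template $F$, there are a rational $\delta\in(0,1/(2L))$ and a finitely described regular binary model with the following properties. The myopic price is unique, is continuous in the belief, and equals $\hat p$ exactly at belief $1/2$. Moreover, under the MBP:*

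(a) *If $\xi$ and $F(\xi)$ lie in $[0,L]$, two rejections carry the belief $\frac12+\delta\xi$ first to $\frac12-\delta F(\xi)/K$ and then to $\frac12+\delta F(\xi)$.*

(b) *From a rational prior, once a sale has occurred at a belief other than $1/2$, the belief never equals $1/2$.*

(c) *From any prior in $(0,1)$, almost surely either the belief reaches $1/2$ in finite time or learning is complete. The first alternative is possible from only countably many priors.*

**Theorem 1 (Undecidability of Passive Learning).** *There are a finitely described regular binary model and a computable sequence of rational priors $q^{(n)}$ such that, under the MBP:*

(a) *if $n\notin\mathcal H$, learning is almost surely complete and $\Delta(T)=o(T)$;*

(b) *if $n\in\mathcal H$, learning is incomplete with positive probability under each hypothesis, and $\liminf_T\Delta(T)/T>0$.*

*Hence, for this fixed pair of demand curves, no algorithm decides from a rational prior whether the MBP learns almost surely, or whether its loss is sublinear.*

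**Remark.** The complement of $\mathcal H$ is not recursively enumerable. Thus, for any sound and effectively axiomatized theory, there is a prior $q^{(n)}$ from which the MBP learns almost surely although the theory cannot prove it.

## 5. Myopic and Optimal Policies Under a Finite Prior

The failure probability in Theorem 1 can be very small, so one might still hope to estimate it. For finite models, the next result rules out every nontrivial estimate.

**Theorem 2 (Inapproximability of Learning).** *For every rational $\beta\in[0,1)$, there are a finite model and a constant $c>0$ with the following property. For every $\alpha\in(0,1/2)$, there is a computable sequence of rational full-support priors $w^{(n)}$ such that every $\beta$-optimal policy $\pi$ satisfies:*

(a) *if $n\in\mathcal H$, then $\Lambda^\pi(w^{(n)})\ge1-\alpha$ and $\limsup_T\Delta^\pi(T)/T\le\alpha$;*

(b) *if $n\notin\mathcal H$, then $\Lambda^\pi(w^{(n)})\le\alpha$ and $\liminf_T\Delta^\pi(T)/T\ge c$.*

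*If $\beta>2/3$, the same bounds hold on an open neighborhood of each $w^{(n)}$.*

For this fixed model, no algorithm can therefore estimate the probability of learning from a rational prior within a fixed error below $1/2$. Nor can it estimate the long-run loss per period within a fixed error below $c/2$. Neither conclusion depends on how the seller breaks ties.

The model does contain a tie: if one conditions on its two dominant hypotheses, several prices are optimal. Some such tie is unavoidable. Call a finite model with a given prior and discount factor *tie-free* if the optimal price is unique at every belief obtained by conditioning a possible posterior on a set of hypotheses of positive weight.

**Proposition 3 (Computability Without Ties).** *There is an algorithm that, given a finite model, a rational prior, and a rational $\beta\in[0,1)$ that are tie-free, computes the probability of complete learning under the optimal policy to any requested precision.*

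## 6. Summary of Main Contributions

The paper has three conclusions. (a) The sufficient conditions of HKZ cannot be completed to an effective necessary and sufficient condition, even for one fixed pair of curves. (b) In finite models, the probability that a myopic or optimal seller learns cannot be approximated. (c) In those models the obstruction disappears when there are no ties.

The demand curves are constructed for the purpose, and we claim nothing about the linear or logit families. The model in Theorem 2 has a large fixed number of hypotheses and no incumbent price common to all of them. We do not know how few hypotheses suffice for that theorem.

## Appendix A. Proofs of Propositions 1 and 2 and Theorem 1

**Proof of Proposition 1.** Let $b_c$ be the $c$th prime. Encode counters $(n_1,\ldots,n_k)$ by $x=4^{-N}$, where $N=\prod_c b_c^{n_c}$. Create one *cell* for each label. For a test $j$ on counter $c$, with $b=b_c$, also create cells $(j,0),\ldots,(j,b-1)$ and $(j,*)$. The moves are as follows.

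| Cell | Domain | New value | Next cell |
|---|---|---|---|
| increment of counter $c$ | $[0,1]$ | $x^{b_c}$ | next label |
| test $j$ | $[0,1]$ | $x+x^2$ | $(j,0)$ |
| $(j,i)$ | $[0,1/2]$ | $4x$ | $(j,i+1 \bmod b)$ |
| $(j,i)$, $i\ne0$ | $[1,2]$ | $x-1$ | label for a zero counter |
| $(j,0)$ | $[1,2]$ | $x-1$ | $(j,*)$ |
| $(j,*)$ | $[0,1]$ | $x^{1/b}$ | label for a positive counter |

An increment multiplies $N$ by $b_c$. A test first produces $4^{-N}(1+4^{-N})$. After fewer than $N$ multiplications by 4, this is at most $5/16$. After exactly $N$, it equals $1+4^{-N}$ and lies in cell $(j,N\bmod b)$. Subtracting one restores $4^{-N}$, and the root is taken exactly when $b$ divides $N$. The moves thus simulate the machine, which halts with $x=1/4$.

Give the nonhalting cells offsets $3,6,9,\ldots$, and give the halting cell offset $-1/4$. Let $L$ be the largest offset plus 2. For a move $x\mapsto y$ from offset $C$ to offset $C'$, set $F(C+x)=C'+y$. Put $F(\xi)=\xi$ on $[0,1]$. Fill the remaining gaps continuously with finitely many segments having rational endpoints and nonzero slopes.

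Parametrize each root arc by $x=\sigma^b$, $y=\sigma$. Then $F$ is a template for any integer $K$ exceeding the absolute slopes of the filling segments. Take $\xi_n=C_{\rm start}+4^{-2^n}$. Its orbit stays in nonhalting cells until the machine halts, and at that point it reaches the fixed point $0$. □

**Proof of Proposition 2.** Primes denote derivatives with respect to $\sigma$, taken one-sidedly at the ends of pieces.

*Step 1: The desired update.* Put $G(\xi)=-K\xi$ on $[-L,0]$ and $G(\xi)=-F(\xi)/K$ on $[0,L]$. Parametrize $[-L,0]$ linearly and use the template's arcs elsewhere. On each of these *inner pieces*, $\xi$ and $G$ are nonconstant rational polynomials in $\sigma$, and $g=\xi-G$ has $g'>0$. For small rational $\delta>0$, define

$$q=\tfrac12+\delta\xi,\qquad \gamma=\frac{\delta g}{q(1-q)}.$$

Add two *outer pieces*, on which $q$ runs linearly from $0$ to $\frac12-\delta L$ and from $\frac12+\delta L$ to $1$. Extend $\gamma$ continuously over them with $\gamma'=\delta$.

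Concatenate the pieces so that $\sigma\in[0,J]$, with knots at the integers. Then $q$ is strictly increasing and equals $1/2$ at a knot $\hat\sigma$. Both $\gamma$ and $\gamma'$ are $O(\delta)$, and $\gamma$ has the sign of $q-1/2$. For small $\delta$,

$$\gamma'-\gamma^2q'>0\tag{A1}$$

on every closed piece. Indeed, the left side is $4\delta g'+O(\delta^3)$ on inner pieces and $\delta+O(\delta^2)$ on outer pieces.

*Step 2: A regular model.* Given a positive, continuous, piecewise smooth function $h$, define

$$s=\gamma h,\qquad v=e+\int_{\hat\sigma}^{\sigma}sq',\qquad p=v+h,$$

$$r_0=v-qs,\qquad r_1=v+(1-q)s,\qquad \rho_i=r_i/p.\tag{A2}$$

Then $r_0'=-qs'$ and $r_1'=(1-q)s'$. If $p'>0$, the elasticities are

$$\varepsilon_0=1+\frac{\nu q}{r_0},\qquad \varepsilon_1=1-\frac{\nu(1-q)}{r_1},\qquad\text{where }\nu=\frac{ps'}{p'}.$$

We first choose $h$ by solving

$$v'=\gamma hq',\qquad h'=\frac{h(p\gamma'-\gamma q')}{1-p\gamma},\qquad (v,h)(\hat\sigma)=(e,1),$$

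with $p=v+h$. The right sides are $O(\delta)$ near $(e,1)$. For small $\delta$, the solution therefore exists on $[0,J]$ and stays within $O(\delta)$ of $(e,1)$. Substitution and (A1) give

$$s'=\frac{p'}p=\frac{h(\gamma'-\gamma^2q')}{1-p\gamma}>0.$$

Thus $\nu=1$, and

$$\varepsilon_0'=\frac{q'}{r_0}+\frac{q^2s'}{r_0^2},\qquad \varepsilon_1'=\frac{q'}{r_1}+\frac{(1-q)^2s'}{r_1^2}.$$

Both are positive, because $q'\ge0$ everywhere and $q'>0$ where $q\in\{0,1\}$. Also $r_i=e+O(\delta)$ and $p=e+1+O(\delta)$. We may therefore fix $\delta$ so that, on every closed piece,

$$p'>0,\quad s'>0,\quad 0<\rho_i<1,\quad \varepsilon_i>0,\quad\varepsilon_i'>0.\tag{A3}$$

*Step 3: A finite description.* We now replace $h$ by a piecewise polynomial and recompute (A2). The inequalities (A3) survive any change in $h$ that is small enough in $C^2$ on each piece. We must also keep $s'/p'$ continuous at the knots. With $\omega=h'/h$,

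$$\frac{s'}{p'}=\frac{\gamma'+\gamma\omega}{\gamma q'+\omega}.$$

On either side of a knot, this is a fractional linear function of $\omega$ with rational coefficients. It is invertible by (A1). At each knot, choose rational values of $h$ and of $s'/p'$ close to those of Step 2. These determine rational one-sided values of $h'$, which are also close to those of Step 2.

On each outer piece, approximate $h$ in $C^2$ by a rational polynomial. Add a small rational cubic to match the chosen endpoint values and derivatives. On each inner piece, do the same for $h/[q(1-q)]$ and then multiply by $q(1-q)$.

On every piece, $h$ and $s$ are now rational polynomials, while $v,p,r_0,r_1$ are rational polynomials plus $e$. The inequalities (A3) hold. The derivatives $dr_0/dp=-qs'/p'$ and $dr_1/dp=(1-q)s'/p'$ are continuous. Extend the two outer pieces slightly, to rational parameter values beyond $0$ and $J$, preserving (A3). Let $[l,u]$ be the resulting price range.

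At belief $b\in[0,1]$,

$$\big[(1-b)r_0+br_1\big]'=(b-q)s'.$$

So the unique myopic price is $p(\sigma)$, where $q(\sigma)=b$. It is continuous in $b$. In particular, $p_0^*=p(0)$ and $p_1^*=p(J)$ are interior. The curves meet only where $s=0$, which is at $\hat p=p(\hat\sigma)$. The model is therefore regular and finitely described.

By (1), $q^-=q-q(1-q)\gamma$. On inner pieces this equals $\frac12+\delta G(\xi)$, which proves (a).

*Step 4: Sales cannot lead to the trap.* Let $\mathbb A$ be the field of real algebraic numbers. Let $\mathcal O$ be the ring of real numbers that are integral over $\mathbb A[e]$. Every real root of a monic polynomial over $\mathcal O$ lies in $\mathcal O$. Because $e$ is transcendental, $\mathbb A[e]$ is a polynomial ring and is integrally closed in its fraction field. Hence $1/(e+a)\notin\mathcal O$ for every $a\in\mathbb A$.

On every piece, $q$ and $q^-$ are nonconstant rational polynomials in $\sigma$. (On outer pieces, $q^-$ is a cubic.) From a rational prior, both the belief and its parameter $\sigma$ thus remain algebraic until the first sale. If that sale occurs at a belief $q\in(0,1)$ other than $1/2$, then (1) gives

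$$q^+=q+\frac{a_1}{e+a_2},\qquad a_1,a_2\in\mathbb A,\quad a_1\ne0.$$

So $q^+\notin\mathcal O$.

We claim that $q\notin\mathcal O$ implies $q^\pm\notin\mathcal O$. If $q^-\in\mathcal O$, then $\sigma\in\mathcal O$, and hence $q\in\mathcal O$. Suppose instead that $y=q^+\in\mathcal O$. Then $\sigma$ is a root of the polynomial

$$qv+q(1-q)s-yv,\tag{A4}$$

whose coefficients lie in $\mathcal O$. Let $q$ and $s$ have degrees $i,j\ge1$ and leading coefficients $A,B$. Since $v'=sq'$, the polynomial $v$ has degree $i+j$ and leading coefficient $iAB/(i+j)$. Therefore (A4) has degree $2i+j$ and leading coefficient $-jA^2B/(i+j)$, a nonzero rational. Again $\sigma\in\mathcal O$, and so $q\in\mathcal O$.

This proves the claim. Since $1/2\in\mathcal O$, part (b) follows.

*Step 5: The trap cannot be approached without being hit.* Under hypothesis 0, the odds $q_t/(1-q_t)$ form a nonnegative martingale. So $q_t$ converges almost surely to a limit other than 1. Symmetrically, under hypothesis 1 it converges to a limit other than 0. Near any point outside $\{0,\frac12,1\}$, both jumps in (1) are bounded away from zero. The limit is therefore the correct endpoint or $1/2$.

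Put $D(q)=q-\frac12$ for $q\ge\frac12$, and $D(q)=K(\frac12-q)$ otherwise. Suppose $|q-\frac12|\le\delta$. A rejection preserves $D$, because $F$ is the identity on $[0,1]$. A sale cannot decrease $D$, because $s$ has the sign of $q-\frac12$. If $q_t\to\frac12$, then $D(q_t)$ is eventually nondecreasing and tends to zero, so $q_t=\frac12$ at a finite time.

Finally, Step 4 shows that both update maps are finite-to-one. Only countably many priors can therefore reach $1/2$. This proves (c). □

**Proof of Theorem 1.** Apply Proposition 2 to the template of Proposition 1, and set $q^{(n)}=\frac12+\delta\xi_n$.

If $n\in\mathcal H$, a finite run of rejections leads to belief $1/2$. This run has positive probability under both hypotheses. Thereafter the seller charges $\hat p$ forever and incurs a fixed positive loss in each period.

If $n\notin\mathcal H$, parts (a) and (b) of Proposition 2 show that no history reaches $1/2$. By part (c), learning is almost surely complete. Prices then converge to the true optimal price, and bounded convergence gives $\Delta(T)=o(T)$. □

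## Appendix B. Computation by Following an Approximate Leader

This appendix is deterministic. We construct finitely many linear scores such that following a nearly highest score simulates the counter machine. All implied constants depend only on the machine.

**Tanks, stations, and phases.** The state $x$ assigns an integer content, possibly negative, to each of finitely many *tanks*. A *station* is a list of $k+1$ tanks, which serve as registers $0,\ldots,k$. Their contents $X$ represent the counters when $X_c=(n_c+\frac12)X_0$ for $c=1,\ldots,k$. Each label has a *home station*, and the home stations are disjoint.

A *phase* $P$ consists of the tanks of the station it leaves, together with one new tank. It has an integer flow vector $y_P$ supported on these tanks. There are two kinds.

- A *pour* drains one register at rate 1 and fills the new tank at rate 1 or 2. It may also fill one other register at rate 1. When the drained tank is empty, the new tank replaces it, giving the next station.
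- A *comparison* drains registers $0$ and $c$ at rate 1 each and fills the new tank at rate 1. The new tank replaces whichever empties first, so a comparison has two exit stations.

An increment of counter $c$ begins by pouring register 0 at rate 1 while also filling register $c$. This adds $X_0$ to $X_c$.

A test of counter $c$ begins with a comparison. If register 0 empties first, the effect is to subtract $X_0$ from $X_c$. If register $c$ empties first, we next pour register $c$ at rate 1 while also filling register 0, which restores the original contents.

In each case, the *route* continues with $k+1$ pours that double the registers into new tanks. It ends with $k+1$ pours that move them, unchanged, into the home station of the next label. Except in these last pours, every new tank is fresh: no other phase introduces it. Executed exactly, a route performs the instruction and doubles $X_0$.

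The halting station is left by a formal phase $\dagger$. Its new tank is a dummy with content zero, and it is never executed. All other phases are *ordinary*.

We use the following property.

> (P) The phases containing a given station are the one leaving it and those entering it. Their additional tanks are distinct.

To check this, note that along a route no discarded tank returns. Within a route, a station is therefore contained only in the adjacent phases. Every intermediate station contains a tank exclusive to its route, except the two exits of a comparison. Those two contain the comparison's fresh tank, and each retains the home tank that the other route has discarded. A complete home station occurs only in the first phase of its instruction, or in $\dagger$, and in the last phases of routes leading to it. The additional tanks of these phases are all different.

**Scores.** Let $f_P(x)=\sum_{b\in P}x_b$. For a positive integer $A$, let $x(0)$ have contents $A(2,2n+1,1,\ldots,1)$ in the starting station and zero elsewhere. A sequence of ordinary phases $P_1,P_2,\ldots$ generates

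$$x(t)=x(t-1)+y_{P_t}.$$

A phase, possibly $\dagger$, is *competitive* at time $t$ if its score is within $(A+t)^{2/3}$ of the largest score of any phase. The sequence is *admissible* if each $P_{t+1}$ is competitive at time $t$.

**Lemma B.1.** *Suppose that at some time a nonhalting station $N$ holds $X$, and all other tanks hold at most $R$ in absolute value. Let $P$ be the phase leaving $N$. When $P$ is executed exactly from $X$, let $o$ be the tank that empties, $N'$ the next station, and $X'$ its contents. Assume that:*

- *all entries of $X$ and $X'$ are at least $h$;*
- *$E\ge1$ bounds the tolerance $(A+t)^{2/3}$ for the next $X_o+h$ steps;*
- *$(R+E)/h$ is below a sufficiently small constant.*

*Then, along any admissible sequence, only $P$ and phases entering $N$ are competitive before the first time that $x_o\le R+E$. That time comes within $X_o+h$ steps, unless the sequence ends sooner. At that time $N'$ holds $X'+O(R+E)$, and all other tanks hold at most $R+E+1$ in absolute value.*

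**Proof.** Let $b$ be the new tank of $P$. Assume inductively that only $P$ and phases entering $N$ have been used so far. By (P), $x_b$ has not decreased, and no tank outside $P$ has increased.

A phase $N\cup\{a\}$ entering $N$ drains $a$ at rate 1. Comparing its score with that of $P$ shows that it is competitive only if

$$x_a\ge x_b-E\ge-R-E.$$

It has therefore been used at most $2R+E+1$ times, and $x_a\ge-R-E-1$.

Let $\tau$ be the number of uses of $P$. The contents of $P$ are $X+\tau y_P+O(R+E)$, where $X_b=0$. While $x_o>R+E$, we have $\tau\le X_o+O(R+E)$. In particular, fewer than $X_o+h$ steps have elapsed. Every tank of $P$ other than $o$ and $b$ holds at least $h-O(R+E)$, by interpolation between $X$ and $X'$. The sum $x_o+x_b$ has the same lower bound, since $b$ fills at least as fast as $o$ drains.

A phase containing neither $N$ nor $N'$ omits one of those other tanks, or omits both $o$ and $b$. Its score falls short of $f_P$ by at least $h-O(R+E)>E$. A phase $N'\cup\{a\}$ other than $P$ falls short by $x_o-x_a>E$. By (P), only $P$ and phases entering $N$ can be competitive. This completes the induction.

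Each step lowers $x_o$ by at most one. When $x_o$ first falls to $R+E$ or below, we therefore have $x_o>R+E-1$ and $\tau=X_o+O(R+E)$. The remaining assertions follow. □

**Lemma B.2.** *There is a constant $C$ such that the following holds whenever $A\ge C(n+1)^5$. If $n\notin\mathcal H$, then $\dagger$ is never competitive along an admissible sequence. If $n\in\mathcal H$, then no admissible sequence is infinite.*

**Proof.** Number the executed instructions $m=0,1,\ldots$, and put

$$H_m=2^mA,\qquad B_m=(n+m+1)H_m.$$

We show inductively that instruction $m$ begins at the correct home station, with

$$|X_0/H_m-2|\le\eta_m,\qquad |X_c/X_0-n_c-\tfrac12|\le\eta_m,\qquad \eta_m\le\tfrac18.\tag{B1}$$

Here $n_c\le n+m$ are the true counter values, and $\eta_0=0$.

Given (B1), exact execution takes the correct branch. It visits stations whose entries lie between $0.7H_m$ and $6.95B_m$, and it uses at most $2k+4$ phases. We apply Lemma B.1 to these phases in turn, with $h=H_m/2$.

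Each application lasts at most $8B_m$ steps. Because $B_{m+1}\ge2B_m$, the total time through instruction $m$ is at most $16(2k+4)B_m$. We may thus use the tolerance bound

$$E_m=\big(A+16(2k+4)B_m\big)^{2/3}=O(B_m^{2/3}).$$

The bound on the other tanks grows additively, so

$$R\le(2k+4)\sum_{i\le m}(E_i+1)=O(B_m^{2/3}).$$

Each exact phase acts linearly with bounded coefficients. The instruction therefore produces its exact result up to an error $O(B_m^{2/3})$. Exact execution preserves both deviations in (B1), so we may take

$$\eta_{m+1}=\eta_m+O\!\left(\frac{(n+m+1)B_m^{2/3}}{H_m}\right)=\eta_m+O\!\left((n+m+1)^{5/3}2^{-m/3}A^{-1/3}\right).$$

These increments sum to $O((n+1)^{5/3}A^{-1/3})=O(C^{-1/3})$. The ratios $B_m^{2/3}/H_m$ obey the same bound. For large $C$, this gives $\eta_m\le1/8$, keeps the entries of every visited station in $[H_m/2,7B_m]$, and justifies every application of Lemma B.1.

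It follows that $\dagger$ is not competitive before the halting station is reached. If that station is reached, compare scores with $f_\dagger$ as in Lemma B.1. Only phases entering the station are available, and each can be used at most $2R+E_m+1$ more times. The sequence must then end. □

## Appendix C. Proof of Theorem 2

*Step 1: Two main hypotheses.* There are two *outer prices*, $1$ and $u>2$, with

$$\rho_0(1)=1,\quad \rho_1(1)=\tfrac23,\qquad \rho_0(u)=0,\quad\rho_1(u)=\tfrac13.$$

Let $z=w_1/w_0$. At either outer price, one outcome refutes hypothesis 0 and the other multiplies $z$ by $2/3$. The two prices induce the same law for the next belief. The best policy using only outer prices is therefore myopic: it charges $u$ when $z>z^*=3/(u-2)$, and $1$ when $z<z^*$.

Put $\kappa=(1-\beta)/(3-2\beta)\in(0,1/3]$. For $z\le z^*$, this policy charges $1$ until hypothesis 0 is refuted, and then charges $u$. Its discounted average revenues under hypotheses 0 and 1 are

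$$\Big(1,\ \frac u3-(u-2)\kappa\Big).$$

For $z^*\le z\le3z^*/2$, it is optimal to charge $u$ once and then proceed in that way, giving

$$\Big(\beta,\ \frac u3-\frac{2\beta}3(u-2)\kappa\Big).$$

Choose $u$, a revenue level $\bar r$, and a set $Z$ of odds as follows.

- If $\beta\le2/3$, take $u=3$, $\bar r=1-\kappa/2$, and $Z=\{1\}$.
- If $\beta>2/3$, take $u=2+(3\beta-2)/(1-2\beta\kappa)$, so that the second pair equals $(\beta,\beta)$. Take $\bar r=\beta$ and $Z=[z^*,5z^*/4]$.

In both cases, $2/3<\bar r<\min\{1,u/3\}$. Let $W(z)$ be the value of the best outer-price policy, minus $\bar r$. The formulas above give a constant $c_1>0$ such that

$$W=0\ \text{ on }Z,\qquad W\ge c_1\ \text{ on }[0,\tfrac23\max Z]\cup\{\infty\}.\tag{C1}$$

Let $M$ be the number of ordinary phases in Appendix B. Give each ordinary phase $P$ its own rational *inner price* $a_P\in(3\bar r/2,3\bar r)\subset(1,u)$, and set

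$$\rho_0(a_P)=\rho_1(a_P)=\bar\rho_P:=\bar r/a_P\in(\tfrac13,\tfrac23).$$

With only the main hypotheses present, an inner price earns $\bar r$ and leaves $z$ unchanged. The odds listed in (C1) form a set closed under updating, and $\beta W\le W$ on that set. So $W$ satisfies the Bellman equation there and remains the optimal net value when inner prices are allowed.

*Step 2: Auxiliary hypotheses.* Add one hypothesis $j$ for each phase, including $\dagger$. Fix a small rational $d$ with $0<d\le(1-\beta)/(24M)$. At both outer prices, let the expected revenue be $\bar r-d$ under each ordinary auxiliary hypothesis and $\bar r+d$ under $\dagger$.

At inner prices, write $r_j(a_P)=\bar r+\delta_{jP}$. Choose $\delta_{PP}>0$ and $\delta_{jP}<0$ for $j\ne P$ so that

$$\mathrm{KL}\big(\bar\rho_P\,\|\,\rho_j(a_P)\big)=\lambda_P-\gamma f_j(y_P).\tag{C2}$$

Here KL is the Bernoulli Kullback–Leibler divergence. The constants $\lambda_P$ and $\gamma$ are positive logarithms of rationals, chosen in terms of a small parameter $\delta$ so that, as $\delta\to0$,

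$$\lambda_P\sim\frac{\delta^2}{2a_P^2\bar\rho_P(1-\bar\rho_P)},\qquad \gamma=o(\delta^2).$$

For small $\delta$, equation (C2) has exactly one solution of each sign. The solutions are algebraic, because $\bar\rho_P$ is rational. The quadratic expansion of KL shows that $|\delta_{jP}|/\delta\to1$. Fix $\delta\le(1-\beta)d/9$ so small that

$$\big|\,|\delta_{jP}|-\delta\,\big|\le\frac{\delta}{12M}\quad\text{for all }j,P.\tag{C3}$$

Every auxiliary revenue is within $d$ of $\bar r$. For small $d$, every auxiliary demand curve is thus strictly decreasing on the menu and takes values in $(0,1)$. It also differs from both main curves at every price. This defines the finite model, which does not depend on $n$ or $\alpha$.

*Step 3: Optimal prices follow a leader.* From now on, measure revenues and values net of $\bar r$. Let $S$ be the total posterior weight of the auxiliary hypotheses. We claim that, whenever $z\in Z$,

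$$a_P\text{ is optimal}\ \Longrightarrow\ w_P\ge\frac{S}{6M},\tag{C4}$$

$$\text{an outer price is optimal}\ \Longrightarrow\ w_\dagger\ge\frac{(1-\beta)S}4.\tag{C5}$$

First consider the posterior $w'$ after an inner price $a_P$, at any belief $w$. We have

$$V(w)\le\mathbb EV(w')\le V(w)+4\delta dS.\tag{C6}$$

The first inequality holds because the outcome can be ignored. For the second, take optimal continuation policies for the two outcomes, and choose between them by an independent coin of bias $\bar\rho_P$. The resulting policy has value at most $V(w)$. Replacing the outcome by the coin changes nothing under the main hypotheses. Under an auxiliary hypothesis, it changes the selection probability by at most $2\delta$, and all policy values lie in $[-d,d]$. This proves (C6).

By (C3), the immediate net revenue of $a_P$ is within $\delta S/(12M)$ of $\delta(2w_P-S)$. Suppose that $a_P$ is optimal. Comparing it with any other inner price $a_{P'}$ and using (C6) gives

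$$w_{P'}-w_P\le\Big(\frac1{12M}+\frac{2d}{1-\beta}\Big)S\le\frac S{6M}.\tag{C7}$$

Also $V(w)\le2(1-\beta)\delta S+\beta V(w)+4\delta dS$, so $V(w)\le3\delta S$. The outer-price policy of Step 1 has net value $-d$ under each ordinary auxiliary hypothesis and $d$ under $\dagger$. Hence, whenever an inner price is optimal,

$$(1-S)W(z)+d(2w_\dagger-S)\le V(w)\le3\delta S.\tag{C8}$$

For $z\in Z$, this implies $w_\dagger\le2S/3$. Some ordinary phase then has weight at least $S/(3M)$, and (C7) gives (C4).

Now suppose that $z\in Z$ and an outer price is optimal. By Step 1, the main hypotheses contribute at most zero to the value of any policy. Each ordinary auxiliary hypothesis earns $-d$ immediately and at most $2\delta$ in each later period. On the other hand, charging one inner price forever has value at least $-2\delta S$. Therefore

$$-2\delta S\le V(w)\le dw_\dagger-(1-\beta)d(S-w_\dagger)+2\delta S.$$

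Since $4\delta\le(1-\beta)d/2$, this gives (C5).

*Step 4: One outer price leads to complete learning.* Suppose that a main hypothesis is true. Every price distinguishes it from every auxiliary hypothesis. The square root of each auxiliary likelihood ratio therefore contracts in conditional expectation by a fixed factor below one. Hence $S\to0$ almost surely.

Start with $z\in Z$. Once an outer price has been used, the odds remain in the second set in (C1). For small $S$, inequality (C8) then fails, so eventually only outer prices are used. Under hypothesis 0 this gives $z\to0$. Under hypothesis 1 it almost surely refutes hypothesis 0. In either case learning is complete. By continuity of $Q$, the seller eventually charges the true optimal price.

If no outer price is ever used, $z$ never changes and learning is incomplete. The loss in every period is then at least

$$c_2:=\min\{1,u/3\}-\bar r>0.$$

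*Step 5: The priors.* Put $\alpha'=\alpha/(2u)$. Take an integer $C'\ge C$, to be fixed below, and let $x(0)$ be as in Appendix B with $A=C'(n+1)^5$.

Give the auxiliary hypotheses weights proportional to $\exp\{\gamma f_j(x(0))\}$, with a fixed positive rational total below $\alpha'/2$. Divide the remaining mass between the main hypotheses at fixed rational odds in $Z$, choosing an interior point when $\beta>2/3$. This prior $w^{(n)}$ is rational and computable from $n$.

The argument below applies to any prior with odds in $Z$ whose auxiliary weights are within a factor 2 of these. When $\beta>2/3$, such priors form a neighborhood of $w^{(n)}$.

Fix a true main hypothesis and a $\beta$-optimal policy. Until the first outer price, the prices define a sequence of ordinary phases and hence a path $x(t)$. By (C2), the auxiliary posterior weights satisfy

$$\log w_j(t)=\gamma f_j(x(t))+\ell(t)+Y_j(t)+b_j.$$

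Here $\ell(t)$ does not depend on $j$, $|b_j|\le\log2$, and $Y_j$ is a martingale starting at zero. Its increments are bounded by a constant of the model. We stop it just before the first outer price.

By the Azuma–Hoeffding inequality, there is $c_3>0$ such that

$$\mathbb P\Big(|Y_j(t)|>\tfrac\gamma4(A+t)^{2/3}\text{ for some }j,t\Big)\le2(M+1)\sum_{t\ge1}e^{-c_3(A+t)^{1/3}}.$$

Choose $C'$ so that this is at most $\alpha'$ for all $n$. Enlarge it so that, outside this exceptional event, every auxiliary hypothesis with

$$w_j\ge\min\Big\{\frac1{6M},\frac{1-\beta}4\Big\}S$$

is competitive. This is possible because the martingales account for at most half the tolerance, and the other terms contribute only a constant.

Outside the exceptional event, (C4) shows that the phases preceding the first outer price form an admissible sequence. By (C5), the first outer price can be used only when $\dagger$ is competitive. Lemma B.2 now shows that an outer price is used if and only if $n\in\mathcal H$.

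The exceptional event and the event that an auxiliary hypothesis is true have total probability at most $2\alpha'=\alpha/u$. The loss in any period lies between $0$ and $u$. Step 4 therefore gives (a) and (b), with $c=c_2/2$. □

## Appendix D. Proof of Proposition 3

Let $\bar p$ be the largest price, and write $w^C$ for $w$ conditioned on a set $C$. Value iteration computes $Q$ to any precision. Also, $Q(\cdot,p)$ is a supremum of linear functions with coefficients in $[0,\bar p]$.

At every belief covered by the tie-free assumption, we can therefore compute the optimal price. We can also compute a rational $\eta\in(0,1/2]$ such that this price remains uniquely optimal after mixing in any other belief with weight at most $\eta$. We choose $\eta$ within a fixed factor of $\min\{1,\text{optimality margin}/\bar p\}$.

Fix a rational $\alpha\in(0,1)$. Call a history with posterior $w$ *settled* if there is a set $C$ with the following properties, where $p$ and $\eta$ belong to $w^C$:

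1. $C$ is one of the classes into which the support of $w$ is divided by the value of $\rho_j(p)$.
2. $w(C^c)<\alpha\eta$.

These conditions are decidable, because all the numbers involved are algebraic.

After a settled history, the weight of $C^c$ is a nonnegative martingale under the seller's predictive distribution. With conditional probability at least $1-\alpha$, it never exceeds $\eta$. On that event, $p$ is charged forever and the relative weights within $C$ do not change. By the law of large numbers, the posterior then converges to $w^C$. Learning on that event is thus complete exactly when $C$ is a singleton.

We next show that almost every path becomes settled. The posterior converges to some $w_\infty$, whose support we call $C$. A price used infinitely often has equal sale probabilities throughout $C$, since otherwise some ratio of weights within $C$ would keep jumping. Hence the posterior conditioned on $C$ eventually equals $w_\infty$.

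By continuity, every price used infinitely often is optimal at $w_\infty$. The tie-free assumption therefore makes the price eventually constant. From then on, any hypothesis of positive weight that agrees with $C$ at this price keeps its relative weight, so it belongs to $C$. Both conditions eventually hold.

The algorithm expands the tree of histories, stopping each branch when it first becomes settled. It terminates once the settled branches have total probability above $1-\alpha$. It returns the total probability of those for which the chosen set $C$ is a singleton. The error is at most $2\alpha$. □

## References

Aghion, P., P. Bolton, C. Harris, B. Jullien. 1991. Optimal learning by experimentation. *Rev. Econom. Stud.* **58**(4) 621–654.

Asarin, E., O. Maler, A. Pnueli. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* **138**(1) 35–65.

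Chatterjee, K., L. Doyen, J.-F. Raskin, O. Sankur. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Sci.* **60**(3) 770–783.

Easley, D., N. M. Kiefer. 1988. Controlling a stochastic process with unknown parameters. *Econometrica* **56**(5) 1045–1064.

Esponda, I., D. Pouzo, Y. Yamamoto. 2021. Asymptotic behavior of Bayesian learners with misspecified models. *J. Econom. Theory* **195** 105260.

Gamarnik, D. 2002. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* **27**(2) 272–293.

Harrison, J. M., N. B. Keskin, A. Zeevi. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* **58**(3) 570–586.

Kaji, T., M. Kandori, Y. Yamamoto. 2026. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

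Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Oper. Res.* **66**(4) 1136–1167.

Kurganskyy, O., I. Potapov, F. Sancho-Caparrini. 2008. Reachability problems in low-dimensional iterative maps. *Internat. J. Foundations Comput. Sci.* **19**(4) 935–951.

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Adv. Appl. Math.* **3**(1) 50–73.

Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147**(1–2) 5–34.

McLennan, A. 1984. Price dispersion and incomplete learning in the long run. *J. Econom. Dynam. Control* **7**(3) 331–347.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs, NJ.

Nyarko, Y. 1991. Learning in mis-specified models and the possibility of cycles. *J. Econom. Theory* **55**(2) 416–427.

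Rothschild, M. 1974. A two-armed bandit theory of market pricing. *J. Econom. Theory* **9**(2) 185–202.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. Preprint.

Smith, L., P. Sørensen. 2000. Pathological outcomes of observational learning. *Econometrica* **68**(2) 371–398.

Soloveichik, D., M. Cook, E. Winfree, J. Bruck. 2008. Computation with finite stochastic chemical reaction networks. *Natural Comput.* **7**(4) 615–633.
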